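\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dx}{\hat{\hat{x}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\oK}{\overline{K}}
\newcommand{\oX}{\overline{X}}
\newcommand{\oA}{\overline{A}}
\newcommand{\oS}{\overline{\Sigma}}
\newcommand{\mb}{\mathbf}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Mutually Inverse Kalman Filters:\\ Exact Solution of the Infinite Regress}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An inverse Kalman filter (I-KF) lets a defender estimate what an adversary's Kalman filter (KF) believes about it. If the defender maneuvers on this estimate and the adversary knows so, each agent must estimate the other's estimate of its own estimate, and so on without end. We solve this infinite regress exactly for linear Gaussian systems of any dimension. When the beliefs of all orders are collected in a power series, they obey one KF and one I-KF of the original dimension, and the feedback enters as a backward shift. A similar solution holds for two agents that both observe the state in noise. We prove that, for almost every system, no filter with bounded memory is exact. The steady-state filters nevertheless have \emph{algebraic} transfer functions if the plant is stable, the sensor has full column rank, or the feedback is weak. In the scalar case, they are given by a cubic equation. For weak feedback, we also prove convergence and exponential stability. There, accuracy $\varepsilon$ is attained with order $\log(1/\varepsilon)$ states, and this order is optimal under a rank condition.
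\end{abstract}

\begin{IEEEkeywords}
Counter-adversarial systems, higher-order beliefs, infinite regress, inverse filtering, Kalman filter, Riccati equation.
\end{IEEEkeywords}

\section{Introduction}
A target that is tracked by a cognitive sensor can watch the sensor's actions and infer what the sensor has learnt. This inference is the task of an \emph{inverse stochastic filter}. The inverse Kalman filter (I-KF) was developed in \cite{KR}. Inverses are also available for hidden Markov model filters \cite{Mattila}, the extended Kalman filter \cite{SCM}, and sigma-point and particle filters \cite{thesis}. In this literature, the target is called the `defender' and the sensor the `adversary'.

The defender runs an inverse filter in order to act on its output. Singh, Chattopadhyay and Mishra \cite{SCM} provide for such action through an input that only the defender knows. Their adversary treats this input as an arbitrary sequence and does not know that it is being observed. They set aside the case of an adversary that protects itself and refer to inverse-inverse reinforcement learning \cite{PKB}, which concerns the concealment of a utility function. A basic filtering question remains. Suppose that the input is driven by the inverse filter and that the adversary knows the rule. Which filters should the two agents run?

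State augmentation does not answer this question. The adversary's filter must model both the plant and the inverse filter, while the inverse filter must model the adversary's filter. This \emph{infinite regress} is familiar from stochastic pursuit-evasion games in which neither player knows all that the other knows. There, the classical responses were to restrict the dimension of the estimators \cite{RL} or to characterize the solution by implicit equations \cite{Willman}. Recent works use filters of fixed dimension \cite{GSS1}, iterate best responses \cite{GSS2}, or represent beliefs by impulse responses to the entire noise history \cite{Bab}. A symmetric team problem with a non-rational solution was treated in \cite{WR}.

In economics, the same regress is Townsend's problem of forecasting the forecasts of others \cite{Townsend}. The hierarchy of beliefs collapses in some models \cite{PS}, and finite-state solutions exist when the signals are exogenous \cite{HT}. When beliefs feed back into the signals, particular models are known to have no finite-state solution \cite{MR,HT}, and the hierarchy is commonly truncated \cite{Nimark}. To our knowledge, no general method reduces the hierarchy with feedback to equations in matrices of fixed size. We give such a method for two agents. Our main contributions are:\\
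\textbf{1) Exact mutually inverse filters.} We show that the generating functions of all higher-order beliefs satisfy the KF and I-KF recursions, with the feedback acting as a backward shift (Theorem~\ref{thm:exact}). No stability, observability or smallness assumption is needed. The method also solves the problem in which neither agent knows the state (Theorem~\ref{thm:two}).\\
\textbf{2) No finite memory.} For almost every system, the memory of an exact filter grows linearly with time. Under an explicit rank condition, the measurement record admits no compression at all (Theorem~\ref{thm:memory}).\\
\textbf{3) Algebraic steady state.} In steady state, the hierarchy reduces to one matrix Riccati equation with a scalar parameter. We deduce that these infinite-dimensional filters have algebraic transfer functions (Theorem~\ref{thm:alg}). In the scalar case, the forward filter is a first-order KF whose gain depends on frequency through a cubic equation (Theorem~\ref{thm:scalar}).\\
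\textbf{4) Stability and optimal truncation.} We give a criterion for bounded errors that applies at every feedback strength (Theorem~\ref{thm:bounded}). For weak feedback, we prove convergence to a steady state and determine the order of the number of states needed for a given accuracy (Theorems~\ref{thm:stable} and~\ref{thm:lower}).

The closest precursor of our method is due to Huo and Pedroni \cite{HP}. They express a discounted sum of higher-order expectations as one forecast under rescaled private noise, for a given signal process. Lemma~\ref{lem:proj}(a) is an identity of this kind. Our new step is to keep the discount as a variable. Both the feedback and the defender's measurement then act on the resulting family of forecasts in closed form. We also use the geometry of two projections \cite{Halmos}, the kernel method of enumerative combinatorics \cite{BJ}, and an idea of Gonchar on rational approximation \cite{Gonchar}. Unlike the game-theoretic works above, we take the feedback law as given.

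Section~\ref{sec:model} formulates the problem and Section~\ref{sec:filters} solves it. Section~\ref{sec:two} treats two partially informed agents. We analyze the filters in Section~\ref{sec:perf}, work out the scalar case in Section~\ref{sec:scalar}, and conclude in Section~\ref{sec:summary}.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the positive semidefinite (p.s.d.) order. A matrix is Schur if its spectral radius is less than one. The letters $c,C$ denote positive constants that may change from line to line. For a power series $V(t)=\sum_{j\ge0}V^{(j)}t^j$, the backward shift is $\cS V=(V(t)-V(0))/t$, and
\begin{equation*}
\cL_{F,M}V=FVF^T+M(\cS V)F^T+F(\cS V)M^T+M(\cS^2V)M^T.
\end{equation*}
A function $\phi(t)$ is algebraic if $P(t,\phi(t))\equiv0$ for a non-zero polynomial $P$. A matrix function is algebraic if its entries are.

\section{Desiderata for Mutual Inverse Cognition}\label{sec:model}
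We use the linear model of \cite{SCM}. The defender's state $x_k\in\mathbb{R}^n$, the adversary's measurement $y_k\in\mathbb{R}^p$ and the observed action $a_k\in\mathbb{R}^{n_a}$ satisfy
\begin{equation}\label{eq:model}
x_{k+1}=Fx_k+Bu_k+w_k,\qquad y_k=Hx_k+v_k,\qquad a_k=G\hat x_k+\epsilon_k .
\end{equation}
The vectors $x_0,w_k,v_k,\epsilon_k$ are independent, centered and Gaussian, with covariances $\Sigma_0$, $Q$, $R\succ0$ and $\Sigma_\epsilon\succ0$. The defender chooses $u_k\in\mathbb{R}^m$ from its estimate of the adversary's tracking error:
\begin{equation}\label{eq:policy}
u_k=L(x_k-\dx_k),\qquad M\doteq BL .
\end{equation}
An additional term proportional to $x_k$ can be absorbed in $F$. Both agents know \eqref{eq:model} and \eqref{eq:policy}, and both are required to be exact:
\begin{equation}\label{eq:exact}
\hat x_k=\E[x_k\mid y_1,\dots,y_k],\qquad \dx_k=\E[\hat x_k\mid x_0,\dots,x_k,a_1,\dots,a_k].
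\end{equation}
By induction on $k$, these relations define a unique jointly Gaussian process. Let $\Sigma_k$ and $\oS_k$ be the covariances of $x_k-\hat x_k$ and $\hat x_k-\dx_k$.

Fix a time and drop its index. Let $\cA$ and $\cD$ be the linear spans of the scalar variables observed by the adversary and by the defender. Conditional expectations are the orthogonal projections $\Pi_A$ and $\Pi_D$ onto these spaces, applied entrywise. Define
\begin{equation*}
\Theta=\Pi_D(I-\Pi_A)\quad\text{on }\cD .
\end{equation*}
This operator is self-adjoint with spectrum in $[0,1]$. It maps a quantity known to the defender to the defender's estimate of the adversary's error about that quantity. In particular, $u=L\Theta x$. To predict $x$, the adversary must estimate $\Theta x$; to predict $\Theta x$, it must estimate $\Theta^2x$; and so on. We collect all these beliefs in $\xi(t)=(I-t\Theta)^{-1}x=\sum_jt^j\Theta^jx$ and set
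\begin{equation}\label{eq:series}
X=\Pi_A\xi,\qquad \oX=\Pi_DX,\qquad V=\E[(\Theta\xi)x^T],\qquad Z=V-\cS V .
\end{equation}
The constant terms are the quantities of interest:
\begin{equation}\label{eq:const}
X(0)=\hat x,\qquad \oX(0)=\dx,\qquad V(0)=\Sigma,\qquad Z(0)=\oS .
\end{equation}
Moreover, $(1-t)V=\Sigma-tZ$. Let $x_\theta$ be the component of $x$ in the eigenspace of $\Theta$ with eigenvalue $\theta$, and put $\nu(\{\theta\})=\theta\,\E[x_\theta x_\theta^T]$. Then
\begin{equation}\label{eq:spectral}
V(t)=\int_{[0,1]}\frac{\nu(d\theta)}{1-t\theta},\qquad Z(t)=\int_{[0,1]}\frac{(1-\theta)\,\nu(d\theta)}{1-t\theta}.
\end{equation}

\section{Mutually Inverse KFs}\label{sec:filters}
In the following recursions, the estimates, covariances and gains are power series in $t$. The model matrices and the data $y_k,x_k,a_k$ are constant in $t$. The initial values are $V_0=\Sigma_0/(1-t)$, $Z_0=0$ and $X_0=\oX_0=0$.

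\subsection{Gain computation}
Both agents compute, offline,
\begin{align}
&\textit{Prediction:} && U_k=\cL_{F,M}V_{k-1}+Q/(1-t),\label{eq:U}\\
&\textit{Forward update:} && K_k=U_kH^T(HU_kH^T+R)^{-1},\quad W_k=(I-K_kH)U_k,\label{eq:W}\\
&\textit{Inverse update:} && Y_k=W_k-\cS W_k,\quad \oK_k=Y_kG^T(GY_kG^T+\Sigma_\epsilon)^{-1},\label{eq:Y}\\
& && Z_k=(I-\oK_kG)Y_k,\quad V_k=(W_k(0)-tZ_k)/(1-t).\label{eq:V}
\end{align}

\subsection{Forward filter}
The adversary runs
\begin{align}
&\textit{Prediction:} && X_k^-=(F+M\cS)X_{k-1},\label{eq:X1}\\
&\textit{Update:} && X_k^+=X_k^-+K_k(y_k-HX_k^-),\label{eq:X2}\\
&\textit{Exposure:} && X_k=X_k^++\oK_kG\,(X_k^+(0)-X_k^+).\label{eq:X3}
\end{align}
The last step uses no data and leaves the constant term unchanged. It revises the adversary's higher-order beliefs because its action has just been observed.

\subsection{Inverse filter}
The defender runs
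\begin{align}
&\textit{Prediction:} && \oX_k^+=(I-K_kH)(F+M\cS)\oX_{k-1}+K_kHx_k,\label{eq:I1}\\
&\textit{Update:} && \oX_k=\oX_k^++\oK_k(a_k-G\oX_k^+).\label{eq:I2}
\end{align}

\begin{theorem}[Exact solution of the regress]\label{thm:exact}
For every system \eqref{eq:model}--\eqref{eq:exact} and every $k\ge0$, the recursions \eqref{eq:U}--\eqref{eq:I2} produce the series \eqref{eq:series}. In particular, $\hat x_k=X_k(0)$, $\dx_k=\oX_k(0)$, $\Sigma_k=V_k(0)$ and $\oS_k=Z_k(0)$.
\end{theorem}
\begin{proof} The proof is in Appendix~\ref{app:exact}. \end{proof}

\begin{remark}
For $M=0$, the constant terms satisfy closed recursions, which are the KF and the I-KF of \cite{KR}. For any $M$, the recursions are pointwise in $t$, except for the dependence of the shifts on the first two Taylor coefficients. Each step involves only matrices of the original sizes. The model matrices may also vary with $k$.
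\end{remark}

\begin{remark}
The proof applies to any law $x_{k+1}=\sum_jF_j\Theta^jx_k+w_k$ with $\sum_j\|F_j\|<\infty$. One replaces $F+M\cS$ by $\sum_jF_j\cS^j$ and $\cL_{F,M}V$ by $\sum_{i,j}F_i(\cS^{i+j}V)F_j^T$. For example, suppose that at each step the adversary chooses a prediction $x'$ to minimize $\E\|x_{k+1}-x'\|^2-\gamma\E\|u_k\|^2$, and the defender chooses $u_k$ to maximize it, where $\gamma>\|B\|^2$. The saddle point satisfies $x'=\Pi_A(Fx_k+Bu_k)$ and $\gamma u_k=B^T\Theta(Fx_k+Bu_k)$. This is the case $F_j=(BB^T/\gamma)^jF$.
\end{remark}

\section{Two Partially Informed Agents}\label{sec:two}
The defender's knowledge of the state is not essential. Consider agents $i=1,2$ with
\begin{equation}\label{eq:two}
x_{k+1}=Fx_k+\sum_{i=1}^2M_i(x_k-\hat x_k^i)+w_k,\qquad y_k^i=H_ix_k+v_k^i,\qquad \hat x_k^i=\E[x_k\mid y_1^i,\dots,y_k^i].
\end{equation}
The measurement noises are independent and Gaussian, with covariances $R_i\succ0$. After redefining $F$, this covers any linear feedback of the two estimates. State augmentation covers delayed noisy observations of the other agent's estimate. Put $\mb F=\diag(F,F)$, $\mb H=\diag(H_1,H_2)$, $\mb R=\diag(R_1,R_2)$, $\mb M_d=\diag(M_1,M_2)$ and
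\begin{equation*}
\mb M_o=\begin{bmatrix}0&M_2\\M_1&0\end{bmatrix},\qquad \Omega(t)=\frac1{1-t^2}\begin{bmatrix}1&t\\t&1\end{bmatrix}.
\end{equation*}
Starting from $\mb V_0=\Omega\otimes\Sigma_0$, compute
\begin{align}
&\mb U_k=\cL_{\mb F+\mb M_d,\mb M_o}\mb V_{k-1}+\Omega\otimes Q,\label{eq:bU}\\
&\mb K_k=\mb U_k\mb H^T\big(\mb H\mb U_k\mb H^T+\mb R/(1-t^2)\big)^{-1},\qquad \mb V_k=(I-\mb K_k\mb H)\mb U_k.\label{eq:bV}
\end{align}
Let $\tilde y_k^i$ be the stacked measurement vector with the other agent's block set to zero. Starting from $X_0^i=0$, agent $i$ runs
\begin{equation}\label{eq:bX}
X_k^i=(I-\mb K_k\mb H)\big(\mb F+(t\mb M_d+\mb M_o)\cS\big)X_{k-1}^i+\mb K_k\tilde y_k^i .
\end{equation}

\begin{theorem}[Exact solution for partially informed agents]\label{thm:two}
For every system \eqref{eq:two}, $\hat x_k^i$ is the $i$-th block of $X_k^i(0)$. Its error covariance is the $i$-th diagonal block of $\mb V_k(0)$.
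\end{theorem}
\begin{proof} The proof is in Appendix~\ref{app:two}. \end{proof}

\section{Performance Analyses}\label{sec:perf}
We return to the model of Section~\ref{sec:model}.

\begin{definition}[Steady state]
A series $V$ is admissible if it has the form \eqref{eq:spectral} for a finite p.s.d. matrix measure $\nu$. A steady state is an admissible fixed point of \eqref{eq:U}--\eqref{eq:V}.
\end{definition}

A steady state makes both filters time-invariant. We write their transfer functions in the unit delay $\zeta$ and denote by $\cT(\zeta)$ the transfer function from $y$ to $\hat x$.

\subsection{Memory of the exact filters}
Let $d_k$ be the rank of the linear map from $(y_1,\dots,y_k)$ to $(\hat x_l)_{l\ge k}$, with all later measurements set to zero. Every exact linear forward filter, time-varying or not, needs at least $d_k$ states at time $k$.

\begin{theorem}[The regress does not close]\label{thm:memory}
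\leavevmode
\begin{enumerate}
\item[(a)] Suppose that $Q\succ0$, that $M$ is invertible, and that $F+\theta M$ is invertible for $0<\theta<1$. Then $d_k=k\rank H$ for all $k$.
\item[(b)] In any dimensions, for Lebesgue-almost every choice of the model matrices, $d_k\ge k\min(n,m,p)$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{proof} The proof is in Appendix~\ref{app:memory}. \end{proof}

\begin{remark}
If $\rank H=p$ in (a), the adversary must retain all $kp$ measured numbers. The condition on $F+\theta M$ cannot be dropped. In the scalar case with $G=\Sigma_0=0$ and $F+MR/(R+H^2Q)=0$, the input cancels the dynamics, so that $x_{k+1}=w_k$.
\end{remark}

\subsection{Stability and truncation}
We first consider boundedness in the mean-squared sense. Since $\oS_k\preceq\Sigma_k$ by \eqref{eq:spectral}, it suffices to bound the forward error.

\begin{theorem}[Boundedness at any feedback strength]\label{thm:bounded}
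Suppose that $Q\succ0$ and $\ker G\subseteq\ker M$. Then $\sup_k\|\Sigma_k\|<\infty$ if and only if $(F+M,H)$ is detectable.
\end{theorem}
\begin{proof} The proof is in Appendix~\ref{app:bounded}. \end{proof}

For $J\ge1$, the \emph{depth-$J$ filters} delete the powers $t^j$, $j\ge J$, from $Z_k$, $X_k$ and $\oX_k$ at each step. Each of these filters has $nJ$ states.

\begin{theorem}[Convergence for weak feedback]\label{thm:stable}
Suppose that $Q\succ0$ and $(F,H)$ is detectable. There are $\delta,C>0$, depending only on $F,H,G,Q,R,\Sigma_\epsilon,\Sigma_0$, such that the following hold for $\|M\|\le\delta$.
\begin{enumerate}
\item[(a)] The coefficients of $V_k$ converge geometrically to those of a steady state, and both filters are exponentially stable.
\item[(b)] Let both agents use depth-$J$ filters. Then, at all times, the errors $x_k-\hat x_k$ and $\hat x_k-\dx_k$ are within $C2^{-J}$ in root mean square of those of the exact loop driven by the same noises.
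\item[(c)] The limiting transfer functions of the exact and depth-$J$ filters differ by at most $C2^{-J}$ on $|\zeta|=1$.
\end{enumerate}
\end{theorem}
\begin{proof} The proof is in Appendix~\ref{app:stable}. \end{proof}

\subsection{Algebraic steady state}
In a steady state, we omit the time index. The shifts become
\begin{equation}\label{eq:frozen}
\cS V=\frac{V-\Sigma}{t},\qquad \cS^2V=\frac{V-\Sigma-t(\Sigma-\oS)}{t^2},\qquad \cS W=\frac{W-\Sigma}{t}.
\end{equation}
For each $t$, the fixed-point equation is therefore an $n\times n$ Riccati equation for $V(t)$. The rest of the hierarchy enters only through the two constant matrices $\Sigma$ and $\oS$. The closed-loop matrix of this equation is
\begin{equation*}
\kappa(t)=(I-\oK G)(I-KH)(F+M/t).
\end{equation*}

\begin{theorem}[The regress is algebraic]\label{thm:alg}
Suppose that $Q\succ0$.
\begin{enumerate}
\item[(a)] A steady state exists if $\rank H=n$, or if $\|F\|<1$ and $\|F+M\|<1$.
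\item[(b)] Consider the steady state of Theorem~\ref{thm:stable}, or any steady state of a system in which $F$ is Schur or $\rank H=n$. Then $V$, $K$ and $\oK$ are algebraic in $t$, and the transfer functions of both filters are algebraic in $\zeta$.
\end{enumerate}
\end{theorem}
\begin{proof} The proof is in Appendix~\ref{app:alg}, where \eqref{eq:cauchy} gives $\cT$ explicitly in terms of the gains. \end{proof}

\begin{corollary}\label{cor:two}
In \eqref{eq:two}, suppose that $Q\succ0$ and both pairs $(F,H_i)$ are detectable. For sufficiently small $M_1,M_2$, the filters \eqref{eq:bX} converge to exponentially stable time-invariant filters with algebraic transfer functions.
\end{corollary}
\begin{proof} The proof is at the end of Appendix~\ref{app:alg}. \end{proof}

Algebraicity also limits the accuracy of every finite-dimensional substitute.

\begin{theorem}[Optimal order of truncation]\label{thm:lower}
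Under the assumptions of Theorems~\ref{thm:memory}(a) and~\ref{thm:stable}, with $H\ne0$, the function $\cT$ is not rational. There is $C>0$ such that the transfer function $\cT'$ of any linear time-invariant filter with $J\ge1$ states satisfies
\begin{equation*}
\sup_{|\zeta|=1}\|\cT(\zeta)-\cT'(\zeta)\|\ge e^{-CJ}.
\end{equation*}
\end{theorem}
\begin{proof} The proof is in Appendix~\ref{app:lower}. \end{proof}

Together with Theorem~\ref{thm:stable}(c), this shows that the least number of states needed for accuracy $\varepsilon$ has exact order $\log(1/\varepsilon)$.

\section{Scalar Systems}\label{sec:scalar}
Let all dimensions be one, with $F,M,Q>0$ and $H\ne0$. The defender thus moves away from where it thinks the adversary places it, with arbitrary strength. Put $\alpha=H^2/R$, $\beta=G^2/\Sigma_\epsilon$ and
\begin{gather*}
s=1/t,\qquad f=F+Ms,\qquad \sigma=s/(s-1),\qquad \Xi=Q+(F+M)^2\Sigma+(s-1)M^2\oS,\\
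\Lambda(s)=\frac{1+\beta s\Sigma+\alpha\sigma\Xi+(f^2-\beta s\Xi)(1-\alpha\sigma\Sigma)}{f}.
\end{gather*}
The function $\Lambda$ is a polynomial of degree at most three divided by $(s-1)f$.

\begin{theorem}[Scalar closed form]\label{thm:scalar}
A steady state exists. Every steady state satisfies $\kappa+1/\kappa=\Lambda(s)$ and
\begin{equation}\label{eq:double}
\min_{s>1}\Lambda(s)=2,\qquad \max_{s<-F/M}\Lambda(s)=-2 .
\end{equation}
For small $\zeta$, let $1/t(\zeta)$ be the root of the cubic equation $\Lambda(s)=\zeta+1/\zeta$ that tends to infinity as $\zeta\to0$. Then
\begin{equation}\label{eq:scalarT}
\cT(\zeta)=\frac{K(t(\zeta))}{1-\zeta F\,\big(1-K(t(\zeta))H\big)},
\end{equation}
and $\cT$ is not rational. If $G=0$, the equations \eqref{eq:double} determine $(\Sigma,\oS)$ uniquely.
\end{theorem}
\begin{proof} The proof is in Appendix~\ref{app:scalar}. \end{proof}

The conditions \eqref{eq:double} require two cubics to have double roots. They are therefore two polynomial equations for the forward and inverse errors. Formula \eqref{eq:scalarT} is the usual steady-state KF, with a gain that depends on frequency.

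As an example, take $F=H=R=1$, $M=2$, $Q=9/8$ and $G=0$, so that the defender infers $\hat x_k$ from its own trajectory. For $\Sigma=23/32$ and $\oS=19/32$,
\begin{equation*}
\Lambda(s)-2=\frac{9s(s-2)^2}{8(s-1)(2s+1)},\qquad \Lambda(s)+2=\frac{(9s-8)(s+2)^2}{8(s-1)(2s+1)}.
\end{equation*}
Hence these are the exact steady-state errors. Starting from $\Sigma_0=0$, the recursion \eqref{eq:U}--\eqref{eq:V} gives $\Sigma_k\approx0.529,\ 0.757,\ 0.714,\ 0.717$ for $k=1,\dots,4$, compared with $23/32\approx0.719$.

\section{Summary}\label{sec:summary}
We closed the loop between a Bayesian tracker and the inverse filter of its target. The resulting regress is generically infinite, but it is solved exactly by a KF and an I-KF with power series entries. This representation yields algebraic steady-state filters and, for weak feedback, truncations of optimal order. The exact recursions hold at every feedback strength. For strong feedback, we have not proved convergence to a steady state, or its uniqueness in general. Optimization of the feedback law over several stages, and systems with more than two agents, are not treated here.

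\appendices

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Let $\cA,\cD$ be any finite-dimensional spaces of centered, jointly Gaussian variables, and let $x$ have entries in $\cD$. Define $\hat x=\Pi_Ax$, $\dx=\Pi_D\hat x$ and the series \eqref{eq:series}. It suffices to prove the identities for real $t\in(-1,1)$.

\begin{lemma}\label{lem:proj}
(a) $X$ is the unique vector with entries in $\cA$ that satisfies
\begin{equation}\label{eq:char}
(1-t)X+t\,\Pi_A\Pi_DX=\hat x .
\end{equation}
Equivalently, $X$ is the orthogonal projection of $x$ onto $\cA$ for the inner product
\begin{equation*}
\langle g,h\rangle_t=(1-t)\E[gh]+t\,\E[(\Pi_Dg)(\Pi_Dh)].
\end{equation*}
The Gram matrix of $x-X$ for this inner product is $(1-t)V$.

(b) $Z=\E[(X-\oX)\hat x^T]=\E[X(\hat x-\dx)^T]$.
\end{lemma}
\begin{proof}
Since $\oX=(I-\Theta)\xi$ and $x=(I-t\Theta)\xi$, we have $x=(1-t)\xi+t\oX$. Applying $\Pi_A$ gives \eqref{eq:char}. This is the normal equation of the stated projection, so its solution is unique. The Gram matrix equals $\E[(x-\oX)x^T]$, and $x-\oX=(1-t)\Theta\xi$. This proves (a). For (b), we have
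\begin{equation*}
\E[X\hat x^T]=\E[Xx^T]=\E[((I-\Theta)\xi)x^T],\qquad \E[\oX\hat x^T]=\E[X\dx^T]=\E[((I-\Theta)^2\xi)x^T].
\end{equation*}
The difference is $\E[((\Theta-\Theta^2)\xi)x^T]$, which equals $Z$ because $\Theta\xi=\cS\xi$.
\end{proof}

At $k=0$, we have $\cA=\{0\}$ and $\Theta=I$, which gives the initial values. Each time step consists of three events. Primes denote values after the event under consideration.

\emph{State transition.} The state becomes $x'=(F+M\Theta)x+w$. The defender observes it, so $\cD$ is enlarged by the entries of $w$. These are orthogonal to $\cA+\cD$. Hence $\Theta'$ equals $\Theta$ on $\cD$ and the identity on the new variables, and
\begin{equation*}
\xi'=(F+M\Theta)\xi+w/(1-t).
\end{equation*}
Using $\Theta\xi=\cS\xi$ and the self-adjointness of $\Theta$, we obtain \eqref{eq:U}, \eqref{eq:X1} and $\oX'=(F+M\cS)\oX$.

\emph{Adversary's measurement.} The space $\cA$ is enlarged by $y=Hx+v$. The space $\cD$, and hence $\langle\cdot,\cdot\rangle_t$, is unchanged. For this inner product, $v$ is orthogonal to $\cA+\cD$ and has Gram matrix $(1-t)R$, while $x-X$ has Gram matrix $(1-t)U_k$. We update the projection by the new orthogonal direction $y-HX$. The factor $1-t$ cancels in the gain, and we obtain \eqref{eq:W} and \eqref{eq:X2}. Since $\Pi_Dy=Hx$, applying $\Pi_D$ gives \eqref{eq:I1}.

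\emph{Defender's measurement.} Before this event, $V=W_k$ and $Z=Y_k$. The space $\cA$ is unchanged, and so are $\hat x$ and $V(0)$. The space $\cD$ is enlarged by $\eta=a-G\dx=G(\hat x-\dx)+\epsilon$. This vector is orthogonal to $\cD$ and has covariance $S=GZ(0)G^T+\Sigma_\epsilon$. We show that
\begin{equation*}
\widetilde X=(I-\oK G)X+\oK G\hat x
\end{equation*}
satisfies \eqref{eq:char} for the enlarged space. By Lemma~\ref{lem:proj}(b) and the identity $(I-\oK G)ZG^T=\oK\Sigma_\epsilon$,
\begin{equation*}
\E[\widetilde X\eta^T]=(I-\oK G)ZG^T+\oK GZ(0)G^T=\oK S .
\end{equation*}
Therefore
\begin{equation*}
\Pi_D'\widetilde X=\Pi_D\widetilde X+\oK\eta=(I-\oK G)\oX+\oK a .
\end{equation*}
Since $\Pi_Aa=G\hat x$, equation \eqref{eq:char} for the old space yields
\begin{equation*}
(1-t)\widetilde X+t\,\Pi_A\Pi_D'\widetilde X=(I-\oK G)\big[(1-t)X+t\Pi_A\oX\big]+\oK G\hat x=\hat x .
\end{equation*}
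By uniqueness, $X'=\widetilde X$. This proves \eqref{eq:X3} and \eqref{eq:I2}. Finally, $X'-\oX'=(I-\oK G)(X-\oX)-\oK\epsilon$, so Lemma~\ref{lem:proj}(b) gives $Z'=(I-\oK G)Z$. Together with $(1-t)V'=V(0)-tZ'$, this is \eqref{eq:V}. \qed

We record a consequence for later use.

\begin{lemma}\label{lem:adm}
If $V_{k-1}$ is any admissible series, then $U_k$, $W_k$ and $V_k$ are admissible. They depend continuously on $V_{k-1}$ in the topology of coefficientwise convergence.
\end{lemma}
\begin{proof}
Each new coefficient is a continuous function of finitely many old coefficients. Suppose first that $\nu$ has finite support in $(0,1]$. For each atom $\theta$, take independent standard Gaussian vectors $g_\theta,g'_\theta\in\mathbb{R}^n$. Let $\cD$ be spanned by the entries of all $g_\theta$, and $\cA$ by those of all $\sqrt{1-\theta}\,g_\theta+\sqrt\theta\,g'_\theta$. Then $\Theta g_\theta=\theta g_\theta$, and $x=\sum_\theta(\nu(\{\theta\})/\theta)^{1/2}g_\theta$ realizes $V_{k-1}$. The three events above show that $U_k,W_k,V_k$ are admissible. Such series are dense among admissible series. The latter form a closed set, by weak compactness of bounded measures on $[0,1]$.
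\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}
Let $\mathcal H$ be the Gaussian Hilbert space generated by $x_0$ and all noises. Let $\mathcal I_i\subset\mathcal H$ be the span of agent $i$'s data. On $\mathcal H\oplus\mathcal H$, let $\mathcal J$ exchange the two components and define
\begin{equation*}
\langle g,h\rangle_t=\langle g,(I-t\mathcal J)^{-1}h\rangle,\qquad -1<t<1 .
\end{equation*}
Let $\Pi_t$ be the orthogonal projection onto $\mathcal I=\mathcal I_1\oplus\mathcal I_2$ for this inner product. Put $\mathcal P=I-\Pi_0$ and $\Gamma=\mathcal P\mathcal J\mathcal P$. For any $g$,
\begin{equation}\label{eq:resolvent}
g-\Pi_tg=(I-t\mathcal J)(I-t\Gamma)^{-1}\mathcal Pg .
\end{equation}
Indeed, the right side is $\langle\cdot,\cdot\rangle_t$-orthogonal to $\mathcal I$ and has the same image under $\mathcal P$ as $g$.

Let $\mb x$ be the column of $2n$ elements obtained by stacking $(x,0)$ and $(0,x)$, and define $\mb w$ likewise. Put $\mb X(t)=\Pi_t\mb x$, and let $X^i(t)$ be its component in $\mathcal I_i$. Let $\mb V(t)$ be the $\langle\cdot,\cdot\rangle_t$-Gram matrix of $\mb x-\mb X(t)$. At $t=0$, these objects have the meaning claimed in the theorem. It remains to verify the recursions.

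Write $\mb e=\mathcal P\mb x$, which stacks $(x-\hat x^1,0)$ and $(0,x-\hat x^2)$. By \eqref{eq:resolvent}, $\mb V(t)=\sum_jt^j\langle\Gamma^j\mb e,\mb e\rangle$, where the brackets denote the matrix of inner products. The dynamics read
\begin{equation*}
\mb x'=\mb F\mb x+\mb M_d\mb e+\mb M_o\mathcal J\mb e+\mb w,\qquad\text{so}\qquad \mathcal P\mb x'=(\mb F+\mb M_d+\mb M_o\Gamma)\mb e+\mb w .
\end{equation*}
The span of $\mb w$ is orthogonal to all earlier variables, and $\Gamma=\mathcal J$ on it. This gives \eqref{eq:bU}, and the same calculation gives $\mb V_0$. Next, $(I-t\mathcal J)\mb e$ is $\langle\cdot,\cdot\rangle_t$-orthogonal to $\mathcal I$. Hence
\begin{equation*}
t\,\Pi_t\mathcal J\mb e=\Pi_t\mb e=\mb X(t)-\mb X(0)=t\,\cS\mb X ,
\end{equation*}
and $\Pi_t\mb x'=(\mb F+(t\mb M_d+\mb M_o)\cS)\mb X$.

The measurements enlarge $\mathcal I$ by $(y^1,0)$ and $(0,y^2)$. Their stack equals $\mb H\mb x'+\mb v$, where $\mb v$ is orthogonal to $\mb x'$ and $\mathcal I$ and has Gram matrix $\mb R/(1-t^2)$. Updating the projection gives \eqref{eq:bV}. Taking its two components gives \eqref{eq:bX}. \qed

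\section{Proof of Theorem~\ref{thm:memory}}\label{app:memory}
We write $\deg$ for the McMillan degree. For a proper rational matrix with simple poles, it is the sum of the ranks of the residues. It is invariant under a well-posed constant feedback $U\mapsto(I+US)^{-1}U$ \cite{Kailath}.

\begin{lemma}\label{lem:degree}
Suppose that $Q\succ0$ and that $F+\theta M$ is invertible for $0<\theta<1$. If $V_{k-1}$ is admissible and rational, then so is $V_k$, and $\deg Z_k=\deg Z_{k-1}+\rank H$.
\end{lemma}
\begin{proof}
All the series involved are rational, and Lemma~\ref{lem:adm} applies. The measure of a rational admissible series $V$ has finite support. Put $b(V)=\sum_{0<\theta<1}\rank\nu(\{\theta\})$. By \eqref{eq:spectral},
\begin{equation*}
\deg V=b(V)+\rank\nu(\{1\}),\qquad \deg(V-\cS V)=b(V).
\end{equation*}
Step \eqref{eq:U} replaces $\nu(\{\theta\})$ by $(F+\theta M)\nu(\{\theta\})(F+\theta M)^T$ and adds $Q$ at $\theta=1$. Hence $\deg U_k=b(V_{k-1})+n$. Step \eqref{eq:W} is a constant feedback, so $\deg W_k=\deg U_k$. The atom of $W_k$ at one is
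\begin{equation*}
\lim_{t\uparrow1}\Big(\big((1-t)U_k\big)^{-1}+\frac{H^TR^{-1}H}{1-t}\Big)^{-1}.
\end{equation*}
Its range is $\ker H$, because $(1-t)U_k$ has a positive definite limit. Thus $\deg Y_k=b(W_k)=b(V_{k-1})+\rank H$. Finally, $Z_k$ is obtained from $Y_k$ by a constant feedback.
\end{proof}

\begin{lemma}\label{lem:observable}
If $M$ is invertible and the future measurements are zero, the linear map from a series $X_k$ to $(X_l(0))_{l\ge k}$ defined by \eqref{eq:X1}--\eqref{eq:X3} is injective.
\end{lemma}
\begin{proof}
Suppose that the lowest non-zero term of $X_k$ is $ht^j$ with $j\ge1$. After one step, the lowest term is $(I-K(0)H)Mh$ if $j=1$, and $(I-\oK(0)G)(I-K(0)H)Mh\,t^{j-1}$ otherwise. All these matrices are invertible. After $j$ steps, the constant term is non-zero.
\end{proof}

The vector $(y_1,\dots,y_k)$ has a non-singular covariance. By Lemma~\ref{lem:observable}, $d_k$ is therefore the dimension of the span of the entries of $\Pi_A\Theta^jx_k$, $j\ge0$. The entries of all $\Theta^jx_k$ span the same space as those of all eigencomponents $x_\theta$. Also, $\E[(\Pi_Ag)^2]=\E[g\,(I-\Theta)g]$ for $g\in\cD$, so $\Pi_A$ is injective on the sum of the eigenspaces with $\theta<1$. Lemma~\ref{lem:degree} now gives $d_k\ge\deg Z_k=k\rank H$. The reverse inequality holds because $K_ky_k=W_kH^TR^{-1}y_k$. This proves (a).

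For (b), let $d=\min(n,m,p)$. Take $F=I$, $G=0$ and identity covariances. Let each of $B,L,H$ have $I_d$ as its upper left block and zeros elsewhere. The first $d$ coordinates form an independent subsystem to which (a) applies. Thus, for each $k$, some $kd\times kd$ minor of the map defining $d_k$ is non-zero at this model. This minor is a rational function of the model matrices, so it vanishes only on a null set. Take the union of these sets over $k$. \qed

\section{Proof of Theorem~\ref{thm:bounded}}\label{app:bounded}
The defender could estimate $G\hat x_k$ by $a_k$, so $G\oS_kG^T\preceq\Sigma_\epsilon$. Since $M$ factors through $G$, the vector $M(\hat x_k-\dx_k)$ is bounded in mean square. Write
\begin{equation*}
x_{k+1}=(F+M)x_k-M\hat x_k+M(\hat x_k-\dx_k)+w_k .
\end{equation*}
The adversary knows the second term. If $(F+M,H)$ is detectable, a stable linear observer for this equation has bounded mean-squared error. The conditional mean does at least as well.

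Otherwise, there is a complex vector $h\ne0$ with $(F+M)h=\lambda h$, $|\lambda|\ge1$ and $Hh=0$. All variables are linear in the noises, and the inverse filter uses $x_k$ only through $Hx_k$. By induction, adding $h$ to $w_j$ changes none of $y_k,\hat x_k,a_k,\dx_k$ and adds $\lambda^{k-1-j}h$ to $x_k$ for $k>j$. Hence $\omega_j=h^TQ^{-1}w_j$ satisfies $\E[(x_k-\hat x_k)\omega_j]=\lambda^{k-1-j}h$. The $\omega_j$ are orthogonal with equal variances, so Bessel's inequality gives $\Tr\Sigma_k\ge ck$. \qed

\section{Proof of Theorem~\ref{thm:stable}}\label{app:stable}
\emph{The open loop.} We use the standard convergence theorem for the Riccati recursion \cite[Ch.~4]{AM}. For a detectable and stabilizable model with positive definite measurement noise, the recursion converges, uniformly over bounded sets of p.s.d. initial values, and the limiting closed-loop matrix is Schur. For $M=0$, it follows that $\Sigma_k\to\Sigma_*$ and that $A=(I-K_*H)F$ is Schur. The matrices $\oS_k\preceq\Sigma_k$ are bounded. They follow Riccati maps that converge to the map of a model with transition matrix $A$. Hence $\oS_k\to\oS_*$, and $\oA=(I-\oK_*G)A$ is Schur.

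\emph{The gains.} For $0<r\le1/2$, use the submultiplicative norm $\|Z\|_r=\sum_jr^j\|Z^{(j)}\|$. Multiplication by $t$ has norm $r$, and $\cS$ has norm at most $1/r$. Assume $\|M\|\le r^2$, so that $M\cS$ has norm at most $r$. Write $K^0=K(0)$. We have the identities
\begin{equation*}
W-W(0)=(I-KH)(U-U(0))(I-K^0H)^T,\qquad (I-KH)UH^T=KR .
\end{equation*}
They turn \eqref{eq:U}--\eqref{eq:V} into the following map $\Phi:(\Sigma,Z)\mapsto(\Sigma',Z')$:
\begin{align*}
&\Sigma^-=Q+\Big(\cL_{F,M}\frac{\Sigma-tZ}{1-t}\Big)(0),\qquad Z^-=\cL_{F,M}Z,\qquad U=\Sigma^-+\frac{t}{1-t}(\Sigma^--Z^-),\\
&\Sigma'=(I-K^0H)\Sigma^-,\qquad Y=(I-KH)Z^-(I-K^0H)^T+KR(K^0)^T,\qquad Z'=(I-\oK G)Y .
\end{align*}
Here $K$ and $\oK$ are formed from $U$ and $Y$ as before.

Let $\Phi_0$ be the map obtained by setting $M=0$ and $U=\Sigma^-$. Its orbit from $(\Sigma_0,0)$ consists of the open-loop KF and I-KF covariances, regarded as constant series. On a fixed neighborhood of this convergent orbit, both maps have bounded first and second derivatives. There, $\Phi-\Phi_0$ and its derivative are $O(r)$, because the two maps apply the same algebraic operations to affine expressions that differ by $O(r)$. These bounds are uniform in $r$.

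At $(\Sigma_*,\oS_*)$, the derivative of $\Phi_0$ is block triangular. Its diagonal blocks are $\Delta\mapsto A\Delta A^T$ and, coefficientwise, $\Delta\mapsto\oA\Delta\oA^T$. Choose matrix norms $|\cdot|_1,|\cdot|_2$ in which these are strict contractions, and use the norm $\omega|\Sigma|_1+\sum_jr^j|Z^{(j)}|_2$ with $\omega$ large. Then the derivative has norm less than one, uniformly in $r$.

Consequently, for every small $\varrho>0$ and all sufficiently small $r$, $\Phi$ is a contraction of the ball of radius $\varrho$ about $(\Sigma_*,\oS_*)$ into itself. The orbit of $\Phi_0$ enters the ball of radius $\varrho/2$ at a time $k_0$ independent of $r$. For small $r$, the orbit of $\Phi$ is therefore in the larger ball at time $k_0$ and converges geometrically. Its limit is admissible, so it is a steady state.

Truncation is non-expansive and fixes constant series. The same contraction argument thus applies to the depth-$J$ recursion, uniformly in $J$. The gains $K$, $\oK$ and
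\begin{equation*}
\cS K=(I-KH)\frac{\Sigma^--Z^-}{1-t}H^T(H\Sigma^-H^T+R)^{-1}
\end{equation*}
are bounded Lipschitz functions of $(\Sigma,Z)$, uniformly in $r$.

\emph{The filters.} Put $e=x-\hat x$, $D=\cS X$ and $N=X-\oX$. By \eqref{eq:X1}--\eqref{eq:I2}, one step of the closed loop is
\begin{align}
&e^-=Fe+M(e+N(0)-D(0))+w,\qquad \iota=He^-+v,\qquad e'=e^--K^0\iota,\nonumber\\
&D'=(I-\oK G)\big[(I-KH)(F+M\cS)D+(\cS K)\iota\big],\label{eq:D}\\
&N'=(I-\oK G)\big[(I-KH)(F+M\cS)N+Kv\big]-\oK\epsilon ,\nonumber
\end{align}
where $\iota=y-HX^-(0)$ is the innovation. For $k>k_0$, the diagonal blocks of the transition operator are within $O(\varrho+r)$ of $A,\oA,\oA$. The block from $e$ to $D$ is bounded, and all other blocks are $O(r)$. Choose vector norms in which $A$ and $\oA$ contract, and give $e$ a large weight. For small $\varrho$ and $r$, the transition operator is then a uniform contraction. The same argument applies to the forward filter alone, in the coordinates $(\hat x,D)$, and to the inverse filter alone. This proves (a).

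\emph{Truncation.} Fix $r$ so small that everything above holds for both $r$ and $2r$, and set $\delta=r^2$. The exact series $Z_k,D_k,N_k$ are bounded in $\|\cdot\|_{2r}$, the last two in mean square. Truncating them changes them by at most $C2^{-J}$ in $\|\cdot\|_r$. The contraction of $\Phi$ then bounds the difference between the exact and depth-$J$ gains by $C2^{-J}$ at all times. The first $k_0$ steps affect only the constant.

The depth-$J$ loop satisfies the same equations for $(e,D,N)$, with its own gains and followed by truncation. Its difference from the exact loop thus obeys a contracting recursion with forcing at most $C2^{-J}$. This proves (b). The same comparison of the limiting filters, driven by sinusoids of unit amplitude, proves (c). \qed

\section{Proofs of Theorem~\ref{thm:alg} and Corollary~\ref{cor:two}}\label{app:alg}
\emph{Existence.} The admissible series with $\Tr V(0)\le C$ form a compact convex set for coefficientwise convergence. If $\rank H=n$, then $V_k(0)\preceq(H^TR^{-1}H)^{-1}$. If $\gamma=\max(\|F\|,\|F+M\|)<1$, then $\|F+\theta M\|\le\gamma$ on $[0,1]$, so
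\begin{equation*}
\Tr V_k(0)\le\Tr U_k(0)\le\gamma^2\Tr V_{k-1}(0)+\Tr Q .
\end{equation*}
In both cases, the set is invariant for large $C$. Lemma~\ref{lem:adm} and the Schauder--Tychonoff theorem give a fixed point.

\emph{A point where $\kappa$ is Schur.} In a steady state, all series extend analytically to $t\in(-\infty,1)$, where $U,W,Y,Z,V$ are p.s.d. We claim that $\kappa(t_0)$ is Schur for some non-zero $t_0$ in this interval.

In the setting of Theorem~\ref{thm:stable}, $\kappa(r)=\oA+O(\varrho+r)$.

If $\rank H=n$, let $t\uparrow1$. Since $U\succeq Q/(1-t)$, we have $I-KH=(U^{-1}+H^TR^{-1}H)^{-1}U^{-1}\to0$. Also, $0\preceq Y\preceq\Sigma$ keeps $\oK$ bounded. Thus $\kappa\to0$.

If $F$ is Schur, let $t\to-\infty$ and write $\nu_0=\nu(\{0\})$. The limits satisfy
\begin{equation*}
\nu_0=Z(-\infty)\preceq Y(-\infty)=W(-\infty)\preceq U(-\infty)=F\nu_0F^T .
\end{equation*}
Hence all of them vanish, both gains tend to zero, and $\kappa\to F$. The claim follows.

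\emph{The gains are algebraic.} Substitute \eqref{eq:frozen} into \eqref{eq:U}--\eqref{eq:V}, keeping $\Sigma$ and $\oS$ fixed. We obtain $V(t)=\Psi(t,V(t))$ for a rational map $\Psi$. The derivative of a Kalman update with gain $K$ is $\Delta\mapsto(I-KH)\Delta(I-KH)^T$. The scalar factors in the conversions from $W$ to $Y$ and from $Z$ to $V$ cancel. Thus $\partial_V\Psi$ is the map $\Delta\mapsto\kappa\Delta\kappa^T$, and $I-\partial_V\Psi$ is invertible at $t_0$.

After clearing denominators, $V(t)$ is a non-singular solution of a square polynomial system near $t_0$. Its graph therefore lies on an algebraic curve, and its entries are algebraic. The polynomial relations persist under analytic continuation. The gains are rational in $t$ and $V$.

\emph{The transfer functions are algebraic.} For $|t|<1$, the real parts of $U$ and $Y$ are p.s.d., so both gains are analytic there. The time-invariant forward recursion is thus bounded in $\|\cdot\|_{1/2}$. For small $\zeta$, the generating function $X(t,\zeta)$ of its impulse response converges, and $X(0,\zeta)=\cT(\zeta)$. Equations \eqref{eq:X1}--\eqref{eq:X3} give
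\begin{equation}\label{eq:kernel}
(I-\zeta\kappa)X=B_0+B_1\cT,\qquad B_0=(I-\oK G)K,\qquad B_1=\oK G-\zeta(I-\oK G)(I-KH)M/t .
\end{equation}
Solve for $X$ on $|t|=1/4$ and average over this circle. Cauchy's formula yields $\cT=C_0+C_1\cT$, that is,
\begin{equation}\label{eq:cauchy}
\cT=(I-C_1)^{-1}C_0,\qquad C_j(\zeta)=\frac1{2\pi i}\oint_{|t|=1/4}(I-\zeta\kappa)^{-1}B_j\,\frac{dt}{t}.
\end{equation}
The inverse exists for small $\zeta$ because $C_1(0)=\oK(0)G$.

The integrands are algebraic in $(t,\zeta)$ and meromorphic in $t$. Their poles inside the circle are $t=0$ and finitely many zeros of $\det(I-\zeta\kappa(t))$. On a suitable open set of $\zeta$, these zeros have constant multiplicities and are algebraic functions of $\zeta$. Derivatives and compositions of algebraic functions are algebraic, so the residues are algebraic. Hence so are $C_0$, $C_1$ and $\cT$.

The inverse filter satisfies \eqref{eq:kernel} with $B_0$ replaced by $[(I-\oK G)KH,\ \oK]$ and with $\oK G$ omitted from $B_1$. The same argument applies. \qed

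\emph{Proof of Corollary~\ref{cor:two}.} Let $\|M_i\|\le r^2$. In the norm $\|\cdot\|_r$, the map \eqref{eq:bU}--\eqref{eq:bV} and its derivative are $O(r)$ perturbations of those of the ordinary Riccati map for $\mb F$, $\mb H$, $\diag(Q,Q)$ and $\mb R$. The initial value is within $O(r)$ of $\diag(\Sigma_0,\Sigma_0)$. The ordinary recursion converges and has a Schur closed-loop matrix $\mb A$. The contraction argument of Appendix~\ref{app:stable}, with the single block $\Delta\mapsto\mb A\Delta\mb A^T$, gives convergence. The transition operator in \eqref{eq:bX} is eventually within $O(\varrho+r)$ of $\mb A$, which gives stability.

Fixing the first two coefficients of the limit leaves a rational equation for $\mb V(t)$. Its closed-loop matrix $\kappa=(I-\mb K\mb H)(\mb F+\mb M_d+\mb M_o/t)$ is Schur at $t=r/2$ for small $\varrho$ and $r$. Thus $\mb V$ is algebraic. Equation \eqref{eq:kernel} holds with $B_0=\mb K$ and $B_1=-\zeta(I-\mb K\mb H)(\mb M_d+\mb M_o/t)$. Apply \eqref{eq:cauchy} on $|t|=r/2$. \qed

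\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\emph{Non-rationality.} Suppose that $\cT$ is rational. By Kronecker's theorem, a matrix power series is rational if and only if its block Hankel matrix has finite rank \cite{Kailath}. Lemma~\ref{lem:observable} applies to the limiting gains. Hence the space $\mathcal R$ of series reachable from zero by the limiting forward filter has finite dimension.

Drive the limiting version of \eqref{eq:D}, from zero, by the innovations $\iota_k$ of the exact loop, and call its state $\widetilde D_k$. This is the shifted state of the limiting forward filter under the input $y_k=\iota_k+HX_k^-(0)$. Thus $\widetilde D_k\in\cS\mathcal R$. The gains converge, the innovations have bounded variance, and \eqref{eq:D} contracts. Therefore $D_k-\widetilde D_k\to0$ in mean square. By \eqref{eq:series},
\begin{equation*}
\E\big[D_k^{(i)}(D_k^{(j)})^T\big]=\E\big[((I-\Theta)\Theta^{i+j+2}x_k)\,x_k^T\big]=Z_k^{(i+j+1)} .
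\end{equation*}
Every finite section of the limiting Hankel matrix $[Z^{(i+j+1)}]$ thus has rank at most $\dim\mathcal R$. So $Z$ and $V$ are rational. Lemma~\ref{lem:degree} now gives $\deg Z=\deg Z+\rank H$, a contradiction.

\emph{The lower bound.} We quantify the principle of \cite{Gonchar} that very fast rational approximation forces single-valuedness. Let $\phi$ be a non-rational entry of $\cT$. It is algebraic, and it is analytic on the closed unit disc by stability. Its irreducible polynomial $P(\zeta,y)$ has degree at least two in $y$. Let $E$ be the finite set of zeros of its leading coefficient and its discriminant.

Fix a bounded rectangular grid in which each point of $E$ is interior to a different cell. Choose $\eta>0$ so that this remains true, with a uniform margin, when each line moves by at most $2\eta$. Let all these grids lie in $|\zeta|\le R_0$, where $R_0\ge1$. The loops of any such grid generate the monodromy of the roots of $P(\zeta,\cdot)$. The monodromy is transitive, so no root can be chosen continuously along the grid. On these grids, the roots are uniformly separated and the leading coefficient is bounded away from zero. Hence there is $c>0$ such that no continuous function $\psi$ satisfies $|P(\zeta,\psi(\zeta))|<c$ along a whole grid. Otherwise, the nearest root would be a continuous choice.

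Let $\psi$ be the entry of $\cT'$ corresponding to $\phi$. It is rational of degree at most $J$. We may assume that $\varepsilon=\sup_{|\zeta|=1}|\phi-\psi|\le1$. Write $P(\zeta,\psi(\zeta))=q_1/q_2$, where $q_2$ is a power of the denominator of $\psi$, normalized by $\max_{|\zeta|\le R_0}|q_2|=1$. Both polynomials have degree at most $CJ$. On the unit circle, $|q_1|\le C\varepsilon$. The maximum principle then gives $|q_1|\le\varepsilon e^{CJ}$ on $|\zeta|\le R_0$.

Cartan's lemma \cite{Levin} states that a monic polynomial of degree $d$ has modulus at least $(\eta/2e)^d$ outside discs whose radii sum to at most $\eta$. Apply it to the factor of $q_2$ formed by the zeros in $|\zeta|\le2R_0$. Each remaining factor $1-\zeta/\zeta_i$ has modulus between $1/2$ and $3/2$ on $|\zeta|\le R_0$. By the normalization, $|q_2|\ge e^{-CJ}$ on $|\zeta|\le R_0$ outside the discs. Move the grid lines so that they miss the discs. Along this grid, $\psi$ is continuous and $|P(\zeta,\psi)|\le\varepsilon e^{CJ}$. Hence $\varepsilon\ge ce^{-CJ}$, and $c$ can be absorbed into $C$. \qed

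\section{Proof of Theorem~\ref{thm:scalar}}\label{app:scalar}
Existence follows from Theorem~\ref{thm:alg}(a). By \eqref{eq:frozen}, a steady state satisfies
\begin{equation*}
U=f^2V+\chi,\qquad W=\frac{U}{1+\alpha U},\qquad Y=s\Sigma-(s-1)W,\qquad V=\frac{W+\beta\sigma\Sigma Y}{1+\beta Y},
\end{equation*}
where $\chi=\sigma(\Xi-f^2\Sigma)$. Thus $(V,1)^T$ is an eigenvector of
\begin{equation*}
\left(I+\beta\begin{bmatrix}\sigma\Sigma\\1\end{bmatrix}\begin{bmatrix}1-s&s\Sigma\end{bmatrix}\right)\begin{bmatrix}1&0\\\alpha&1\end{bmatrix}\begin{bmatrix}f&\chi/f\\0&1/f\end{bmatrix}
\end{equation*}
with eigenvalue $(1+\beta Y)(1+\alpha U)/f=1/\kappa$. Each factor has determinant one, and the trace of the product is $\Lambda(s)$. Hence $\kappa+1/\kappa=\Lambda(s)$.

For real $s\notin[0,1]$, both $U$ and $Y$ are finite and non-negative, and they have finite limits as $s\to\pm\infty$. Also, $U\to\infty$ as $s\downarrow1$. So $\kappa$ takes exactly the values $(0,\infty)$ on $s>1$, and exactly the values $(-\infty,0)$ on $s<-F/M$. This proves \eqref{eq:double}.

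The function $\kappa$ has a simple pole at $t=0$. For small $\zeta$, the equation $\zeta\kappa(t)=1$ therefore has a unique root near zero, which is $t(\zeta)$. At this root, the left side of \eqref{eq:kernel} vanishes, and
\begin{equation*}
B_1=-(1-\oK G)\big(1-\zeta F(1-KH)\big).
\end{equation*}
This gives \eqref{eq:scalarT}.

If $\cT$ were rational, \eqref{eq:scalarT} would give $K(t)=\varphi(\kappa(t))$ near $t=0$ for a rational function $\varphi$. By analytic continuation, this would hold on $(-\infty,1)$. At $t=-M/F$, we have $\kappa=0$ and $KH=\alpha U/(1+\alpha U)<1$. As $t\uparrow1$, we have $\kappa\to0$ and $KH\to1$. These give two different values of $\varphi(0)$, a contradiction.

Finally, let $G=0$, and let two pairs $(\Sigma,\oS)$ satisfy \eqref{eq:double}, with difference $(\Delta,\overline\Delta)$. The two functions $\Lambda$ have the same extreme value on each half-line in \eqref{eq:double}. By continuity, they agree at some point of each half-line. Their difference is
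\begin{equation*}
-\frac{\alpha Ms}{f}\big[(2F+M+Ms)\Delta-M\overline\Delta\big].
\end{equation*}
The bracket is affine in $s$ and has two zeros, so $\Delta=\overline\Delta=0$. \qed

\begin{thebibliography}{99}
\bibitem{KR} V. Krishnamurthy and M. Rangaswamy, ``How to calibrate your adversary's capabilities? Inverse filtering for counter-autonomous systems,'' \emph{IEEE Trans. Signal Process.}, vol. 67, 2019.
\bibitem{Mattila} R. Mattila, C. R. Rojas, V. Krishnamurthy, and B. Wahlberg, ``Inverse filtering for hidden Markov models with applications to counter-adversarial autonomous systems,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{SCM} H. Singh, A. Chattopadhyay, and K. V. Mishra, ``Inverse extended Kalman filter---Part I: Fundamentals,'' \emph{IEEE Trans. Signal Process.}, vol. 71, 2023, arXiv:2201.01539.
\bibitem{thesis} H. Singh, ``Inverse stochastic filtering for inverse cognition in counter-adversarial systems,'' Ph.D. dissertation, IIT Delhi, 2025, arXiv:2609.05915.
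\bibitem{PKB} K. Pattanayak, V. Krishnamurthy, and C. Berry, ``Inverse-inverse reinforcement learning. How to hide strategy from an adversarial inverse reinforcement learner,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2022.
\bibitem{RL} I. B. Rhodes and D. G. Luenberger, ``Stochastic differential games with constrained state estimators,'' \emph{IEEE Trans. Autom. Control}, vol. 14, 1969.
\bibitem{Willman} W. W. Willman, ``Formal solutions for a class of stochastic pursuit-evasion games,'' \emph{IEEE Trans. Autom. Control}, vol. 14, 1969.
\bibitem{GSS1} Y. Guan, I. Shames, and T. Summers, ``Forward-backward dynamic programming for LQG dynamic games with partial and asymmetric information,'' arXiv:2603.18304, 2026.
\bibitem{GSS2} Y. Guan, I. Shames, and T. H. Summers, ``Best response dynamics for zero-sum dynamic games with partial-asymmetric information,'' arXiv:2608.13755, 2026.
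\bibitem{Bab} S. Babichenko, ``Forecasting and manipulating the forecasts of others,'' arXiv:2603.12140, 2026.
\bibitem{WR} P. Whittle and J. Rudge, ``The optimal linear solution of a symmetric team control problem,'' \emph{J. Appl. Probab.}, vol. 11, 1974.
\bibitem{Townsend} R. M. Townsend, ``Forecasting the forecasts of others,'' \emph{J. Political Economy}, vol. 91, 1983.
\bibitem{PS} J. G. Pearlman and T. J. Sargent, ``Knowing the forecasts of others,'' \emph{Rev. Economic Dynamics}, vol. 8, 2005.
\bibitem{HT} Z. Huo and N. Takayama, ``Rational expectations models with higher-order beliefs,'' \emph{Rev. Economic Studies}, 2025.
\bibitem{MR} I. Makarov and O. Rytchkov, ``Forecasting the forecasts of others: Implications for asset pricing,'' \emph{J. Economic Theory}, vol. 147, 2012.
\bibitem{Nimark} K. Nimark, ``Dynamic higher order expectations,'' CEPR Discussion Paper, 2017.
\bibitem{HP} Z. Huo and M. Pedroni, ``A single-judge solution to beauty contests,'' \emph{American Economic Review}, vol. 110, 2020.
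\bibitem{Halmos} P. R. Halmos, ``Two subspaces,'' \emph{Trans. Amer. Math. Soc.}, vol. 144, 1969.
\bibitem{BJ} M. Bousquet-M\'elou and A. Jehanne, ``Polynomial equations with one catalytic variable, algebraic series and map enumeration,'' \emph{J. Combin. Theory Ser. B}, vol. 96, 2006.
\bibitem{Gonchar} A. A. Gonchar, ``A local condition of single-valuedness of analytic functions,'' \emph{Math. USSR-Sbornik}, vol. 18, 1972.
\bibitem{Kailath} T. Kailath, \emph{Linear Systems}. Prentice-Hall, 1980.
\bibitem{AM} B. D. O. Anderson and J. B. Moore, \emph{Optimal Filtering}. Prentice-Hall, 1979.
\bibitem{Levin} B. Ya. Levin, \emph{Lectures on Entire Functions}. American Mathematical Society, 1996.
\end{thebibliography}
\end{document}
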